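# On the Existence of Quasi-Weak Nash Equilibria in Generalized Games with Losses in Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak Nash equilibria of games with vector losses are defined through the interior of the ordering cone, which is empty in spaces such as $L^p[0,1]$, $1\le p<\infty$. We use the quasi-interior instead and ask whether games with quasiconvex losses still have equilibria. Suppose that the losses take values in a Banach lattice with quasi-interior points, the strategy sets are compact convex subsets of locally convex spaces, and the constraints are continuous with nonempty closed convex values. We prove existence when each player has either a finite dimensional strategy set and a norm continuous loss, or a loss which is continuous in an order sense. Norm continuity alone is not enough: if the norm of the lattice is order continuous, it suffices for all such games exactly when the lattice has an atom. For a suitable non-lattice cone in a Hilbert space, existence fails even with strategy sets $[0,1]$.

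**Keywords:** Generalized games, Nash equilibria, quasiconvex vector functions, quasi-interior, Banach lattices, state-dependent losses.

## 1. Introduction

A generalized game $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$ assigns to each player $i$ a strategy set $X_i$, a set-valued constraint map $\alpha_i:X\to X_i$ and a loss $f_i:X\to Y$. Here $X=\prod_{i\in I}X_i$, and $Y$ is ordered by a convex cone $C$. Write $(x^i,y)$ for the profile $x$ with $y$ in place of $x_i$. A feasible profile $x$ is a weakly Nash equilibrium if no feasible deviation produces a gain $f_i(x)-f_i(x^i,y)$ in $\operatorname{int}C$. Tinh [13, Theorem 3.3] showed that one exists when $I$ is at most countable, $\operatorname{int}C\ne\emptyset$ and, for each $i$,

i) $X_i$ is nonempty, compact, convex and finite dimensional,

ii) $f_i$ is continuous with respect to $C$ and quasiconvex in $x_i$,

iii) $\alpha_i$ is continuous with nonempty closed convex values.

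The assumption $\operatorname{int}C\neq\emptyset$ excludes a basic model, in which the loss depends on a random state and belongs to $L^p[0,1]$, $p<\infty$. There one would like to rule out deviations which strictly lower the loss in almost every state. These are the deviations whose gain lies in the quasi-interior of $C$. We therefore ask: *does Tinh's theorem survive when the interior is replaced by the quasi-interior?* Keeping the other assumptions, we obtain the following answers.

a) In every Banach lattice with quasi-interior points it does, for any set of players.

b) In such lattices it also holds for compact convex strategy sets of infinite dimension, if the losses are continuous in an order sense. This covers state-dependent losses on metrizable strategy spaces which are continuous in each state.

c) For infinite dimensional strategy sets and norm continuous losses it can fail, in $L^p[0,1]$ and in every atomless Banach lattice with order continuous norm and a weak unit.

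d) For general closed pointed cones it can fail in dimension one.

The two kinds of continuity in b) and c) coincide when $\operatorname{int}C\ne\emptyset$, so the distinction cannot be seen in [13].

The quasi-interior is a standard substitute for the interior in duality and vector optimization [2, 4]. For convex losses our question is easy, since one can compose with any nonzero positive functional, as in the weighted sum method of [1, 12]. Such compositions do not preserve quasiconvexity. Extreme positive functionals do preserve it (see [3]), but $L^p[0,1]$ has none.

Nor do the theorems for open or locally selectable preferences [7, 8, 11] apply directly. Take the loss $s\mapsto y(t-s)$ in $L^p[0,1]$, with own strategy $y\in[0,1]$ and opposing strategy $t\in[0,1]$. The set of almost sure improvements on $y=0$ is $(0,1]$ for $t=0$, and is empty for $t>0$.

Our proofs enlarge these improvement sets to open ones. For a) this is Greenberg's supermajority argument [6]. That argument depends on the dimension, and for b) we replace it by an average of separating functionals. Results b) and c) are the main contributions, and we know of no earlier version of either. The random variables used for c) go back to Feller's unfavourable fair games [5] and to Roberts' needle points [9].

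Section 2 collects the facts on lattices and set-valued maps that we need. Section 3 contains the existence theorem, two applications and the counterexamples.

## 2. Preliminaries

Let $Y\neq\{0\}$ be a real Banach space, ordered by a closed convex pointed cone $C$ with dual cone $C^*$. The *quasi-interior* of $C$ is
$$\operatorname{qi}C:=\{u\in C\mid \lambda(u)>0\ \text{ for all }\lambda\in C^*\setminus\{0\}\}.$$
It equals $\operatorname{int}C$ when the latter is nonempty. In a Banach lattice, $C$ always denotes the positive cone. Then $u\in C$ is quasi-interior if and only if it generates a dense ideal [10, II.6.3]. In $L^p(\mu)$, with $\mu$ a probability measure and $1\le p<\infty$, this means $u>0$ a.e.

A map $f$ from a convex set to $Y$ is *quasiconvex* if all its level sets $\{x\mid f(x)\preceq a\}$ are convex. In a lattice this is equivalent to
$$f(z)\preceq f(y_1)\vee\dots\vee f(y_k)\quad\text{for all } z\in\operatorname{co}\{y_1,\dots,y_k\}.\tag{1}$$
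In a Banach lattice, continuity with respect to $C$ in the sense of [13] is norm continuity. We also need a stronger notion.

**Definition 2.1.** A map $f$ from a topological space to a Banach lattice is *o-continuous* if for every $x$ and every $\varepsilon>0$ there are a neighborhood $W$ of $x$ and $h\in C$ such that
$$\|h\|<\varepsilon,\qquad |f(x')-f(x)|\preceq h\quad\text{for all }x'\in W.$$

An o-continuous map is norm continuous. If $e\in\operatorname{int}C$, the converse follows by taking for $h$ a small multiple of $e$.

**Lemma 2.2.** *Let $Y$ be a Banach lattice with $\operatorname{qi}C\ne\emptyset$.*

i) *There are a probability measure $\mu$ and a continuous lattice homomorphism $J:Y\to L^1(\mu)$ such that $Ju>0$ a.e. for every $u\in\operatorname{qi}C$.*

ii) *If the norm is order continuous, then $Y$ can be identified with an ideal of some $L^1(\mu)$, with $\mu$ a probability measure and with continuous inclusions $L^\infty(\mu)\subset Y\subset L^1(\mu)$. The set $\operatorname{qi}C$ then consists of the a.e. strictly positive elements of $Y$. Every uniformly bounded sequence which converges in measure converges in $Y$.*

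*Proof.* i) Take $\lambda\in C^*\setminus\{0\}$. Factoring out the kernel of the seminorm $\lambda(|\cdot|)$ and completing gives an AL-space. The canonical map $J$ is a continuous lattice homomorphism with dense range. If $u$ generates a dense ideal, then so does $Ju$. Thus the AL-space has a weak unit, and by Kakutani's theorem [10, II.8.5] it is $L^1(\mu)$ for a probability measure $\mu$. Finally, an element of $L^1(\mu)_+$ which generates a dense ideal is strictly positive a.e.

ii) The representation is [14, Theorem 1.b.14]. If $u\in Y$ and $u>0$ a.e., then $v\wedge nu\uparrow v$ for every $v\in C$. The convergence holds in norm, so $u\in\operatorname{qi}C$. If instead $u$ vanishes on a set of positive measure, integration over that set shows $u\notin\operatorname{qi}C$. For the last assertion, pass to a.e. convergent subsequences and use order continuity. ∎

From now on $I$ is an arbitrary set, and each $X_i$ is a nonempty compact convex subset of a locally convex Hausdorff space. Each $\alpha_i:X\to X_i$ is upper and lower semicontinuous, with nonempty closed convex values. The next result is the Shafer–Sonnenschein theorem [11] in its locally convex form (cf. [8]). We include a proof for completeness.

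**Proposition 2.3.** *For each $i$, let $Q_i:X\to X_i$ be a set-valued map with open graph such that $x_i\notin\operatorname{co}Q_i(x)$ for all $x$. Then there is $\bar x\in X$ with $\bar x_i\in\alpha_i(\bar x)$ and $\alpha_i(\bar x)\cap Q_i(\bar x)=\emptyset$ for all $i$.*

*Proof.* Suppose not, and consider the compact set $K=\{x\mid x_i\in\alpha_i(x)\text{ for all }i\}$. By openness and lower semicontinuity, $K$ is covered by finitely many open sets $N_k$ with the following property. There are a player $i_k$ and a closed convex set $B_k\subset X_{i_k}$ such that
$$B_k\subset Q_{i_k}(x),\qquad B_k\cap\alpha_{i_k}(x)\ne\emptyset\qquad(x\in N_k).$$
Choose continuous functions $\beta_k\ge0$ vanishing off $N_k$, with $\sum_k\beta_k>0$ on $K$. Put $b_i=\sum_{k:\,i_k=i}\beta_k$. Let $\Gamma_i(x)=\alpha_i(x)$ if $b_i(x)=0$, and otherwise let
$$\Gamma_i(x)=\sum_{k:\ i_k=i,\ \beta_k(x)>0}\frac{\beta_k(x)}{b_i(x)}\,\big(B_k\cap\alpha_i(x)\big).$$
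These maps have closed graphs and nonempty convex values, and $\Gamma_i(x)\subset\alpha_i(x)$. By the Kakutani–Fan–Glicksberg theorem, $\prod_i\Gamma_i$ has a fixed point $x$. It lies in $K$, so $b_i(x)>0$ for some $i$. Then $x_i\in\operatorname{co}Q_i(x)$, a contradiction. ∎

## 3. Quasi-Weak Nash Equilibria and Applications

**Definition 3.1.** A point $\bar x\in X$ is a *quasi-weak Nash equilibrium* of $\Omega$ if, for every $i\in I$,

i) $\bar x_i\in\alpha_i(\bar x)$,

ii) $f_i(\bar x)-f_i(\bar x^i,y)\notin\operatorname{qi}C$ for all $y\in\alpha_i(\bar x)$.

When $\operatorname{int}C\neq\emptyset$, this is the weakly Nash equilibrium of [13].

**Theorem 3.2.** *Let $Y$ be a Banach lattice with $\operatorname{qi}C\neq\emptyset$, and let $X_i,\alpha_i$ be as in Section 2. Assume that each $f_i$ is quasiconvex in the $i^{th}$ argument, and that for each $i$ one of the following holds:*

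a) *$X_i$ is finite dimensional and $f_i$ is norm continuous;*

b) *$f_i$ is o-continuous.*

*Then $\Omega$ has a quasi-weak Nash equilibrium.*

The proof rests on three lemmas. In them $Y=L^1(\mu)$ for a probability space $(S,\mu)$, and a player $i$ is fixed. Put
$$g(x,y):=f_i(x)-f_i(x^i,y),\qquad P(x):=\{y\in X_i\mid g(x,y)>0\text{ a.e.}\}.$$
By (1),
$$x_i\in\operatorname{co}\{y_1,\dots,y_k\}\ \Longrightarrow\ \min_j g(x,y_j)\le0\ \text{ a.e.}\tag{2}$$
The function $u\mapsto\mu\{u>0\}$ is lower semicontinuous on $L^1(\mu)$. Hence, under a) or b), $\mu\{g(x,y)\le0\}$ is upper semicontinuous in $(x,y)$.

**Lemma 3.3.** *Assume* a), *and let $d=\dim X_i$. The map*
$$Q(x):=\Big\{y\in X_i\ \Big|\ \mu\{g(x,y)\le0\}<\tfrac1{d+1}\Big\}$$
*has open graph, and $P(x)\subset Q(x)$ and $x_i\notin\operatorname{co}Q(x)$ for all $x$.*

*Proof.* The first two claims are clear. If $x_i\in\operatorname{co}Q(x)$, then by Carathéodory's theorem $x_i$ lies in the convex hull of at most $d+1$ points $y_j\in Q(x)$. The union of the sets $\{g(x,y_j)\le0\}$ has measure less than $1$. This contradicts (2). ∎

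In infinite dimension we let the permitted probability of failure depend on how robust the improvement is. Define $R(x)$ to be the set of $y\in X_i$ for which there are $\rho\in(0,1)$ and a measurable set $G\subset S$ such that
$$g\big(x,(1-\rho)y+\rho z\big)>0\ \text{ a.e. on }G,\ \text{ for every }z\in X_i,\tag{3}$$
$$\mu\{g(x,y)\le0\}<\rho\,\mu(G).\tag{4}$$

**Lemma 3.4.** *For every $x\in X$, $x_i\notin\operatorname{co}R(x)$.*

*Proof.* Suppose that $x_i=\sum_{j=1}^m\theta_jy_j$, where $\theta_j>0$, $\sum_j\theta_j=1$ and $y_j\in R(x)$. Let $\rho_j,G_j$ be the data for $y_j$, and put $A_j=\{g(x,y_j)\le0\}$. Consider the finite set $Z$ of points
$$y_{jk}=(1-\rho_j)y_j+\rho_jy_k\qquad(1\le j,k\le m).$$
It contains each $y_j=y_{jj}$. Fix representatives of the functions $g(x,z)$, $z\in Z$, and let
$$Z(s)=\{z\in Z\mid g(x,z)(s)>0\}.$$
Apply (2) to the finitely many subsets of $Z$, and (3) to the points $y_{jk}$. After discarding a null set, we have $x_i\notin\operatorname{co}Z(s)$ for all $s$, and $y_{jk}\in Z(s)$ for all $k$ whenever $s\in G_j$.

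For each nonempty $Z'\subset Z$ with $x_i\notin\operatorname{co}Z'$, choose a linear functional $\ell_{Z'}$ with
$$\ell_{Z'}(z-x_i)<0\qquad(z\in Z').$$
Since $Z'\subset\operatorname{co}\{y_1,\dots,y_m\}$, the numbers $\ell_{Z'}(y_j-x_i)$ are not all zero. Their sum with the positive weights $\theta_j$ is zero, so their maximum is positive. Normalize $\ell_{Z'}$ so that this maximum is $1$, and put $\ell_\emptyset=0$.

The functions $a_j(s)=\ell_{Z(s)}(y_j-x_i)$ are measurable, take finitely many values, and satisfy
$$\sum_j\theta_ja_j=0.\tag{5}$$
We have $a_j\le1$ everywhere, and $a_j<0$ off $A_j$. Let $s\in G_j$. Then $Z(s)\neq\emptyset$, so $a_k(s)=1$ for some $k$. Since $y_{jk}\in Z(s)$,
$$(1-\rho_j)a_j(s)+\rho_j<0,$$
and therefore $a_j(s)<-\rho_j$. Altogether $a_j\le 1_{A_j}-\rho_j1_{G_j}$. By (4),
$$\int a_j\,d\mu\le\mu(A_j)-\rho_j\,\mu(G_j)<0$$
for every $j$. This contradicts (5). ∎

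**Lemma 3.5.** *Assume* b). *Then the graph of $P$ lies in the interior of the graph of $R$.*

*Proof.* Let $g(x,y)>0$ a.e., and choose $\delta>0$ with $\mu\{g(x,y)>\delta\}>3/4$. The map $g$ is o-continuous on $X\times X_i$. Hence there are $h\ge0$ with $\|h\|_1<\delta/4$ and neighborhoods $W$ of $x$ and $V$ of $y$ such that
$$g(x',y')\ge g(x,y)-h\qquad(x'\in W,\ y'\in V).$$
The set $G=\{g(x,y)>\delta\}\cap\{h<\delta\}$ has measure greater than $1/2$. For each $(x',y')\in W\times V$ we have $g(x',y')>0$ a.e. on $G$.

Since $X_i$ is compact, there are $\rho\in(0,1)$ and a neighborhood $V'$ of $y$ with $(1-\rho)V'+\rho X_i\subset V$. So (3) holds at every point of $W\times V'$, with this $\rho$ and this $G$. Finally, $\mu\{g(x,y)\le0\}=0$. By upper semicontinuity, $\mu\{g(x',y')\le0\}<\rho/2$ on a neighborhood of $(x,y)$, which gives (4) there. ∎

*Proof of Theorem 3.2.* Take $J$ from Lemma 2.2 i). Composition with $J$ preserves (1), norm continuity and o-continuity, and sends quasi-interior gains to a.e. strictly positive ones. We may therefore assume that $Y=L^1(\mu)$.

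If player $i$ satisfies a), let $Q_i$ be the map of Lemma 3.3. Otherwise let $Q_i$ be the map whose graph is the interior of the graph of $R$. By the lemmas, $Q_i$ has open graph, $x_i\notin\operatorname{co}Q_i(x)$, and $Q_i(x)$ contains every deviation with quasi-interior gain. The point given by Proposition 2.3 is a quasi-weak Nash equilibrium. ∎

The first application concerns state-dependent losses. It needs no integrability.

**Corollary 3.6.** *Let $I$ be at most countable, let $X_i,\alpha_i$ be as in Section 2 with each $X_i$ metrizable, and let $(S,\mu)$ be a probability space. Let $F_i:X\times S\to\mathbb R$ be measurable in $s$, continuous in $x$ and quasiconvex in $x_i$. Then there is $\bar x\in X$ such that, for all $i$, $\bar x_i\in\alpha_i(\bar x)$ and*
$$\mu\{s\mid F_i(\bar x,s)\le F_i((\bar x^i,y),s)\}>0\qquad\text{for all }y\in\alpha_i(\bar x).$$

*Proof.* Put $f_i(x)=\arctan F_i(x,\cdot)\in L^1(\mu)$. This map is quasiconvex in $x_i$. Fix $x$ and a metric on $X$. Let $h_n(s)$ be the supremum of $|f_i(x')(s)-f_i(x)(s)|$ over the ball of radius $1/n$ about $x$. It can be computed on a countable dense subset, so $h_n$ is measurable. Moreover $h_n\le\pi$ and $h_n\to0$ pointwise. Thus $\|h_n\|_1\to0$, and $f_i$ satisfies b). ∎

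The second application is a vector form of Ky Fan's inequality.

**Corollary 3.7.** *Let $Y$ be as in Theorem 3.2, and let $D$ be a nonempty compact convex subset of a locally convex Hausdorff space. Let $\varphi:D\times D\to Y$ vanish on the diagonal and be quasiconvex in the second argument. Assume that $\varphi$ is o-continuous, or that $\varphi$ is norm continuous and $D$ is finite dimensional. Then there is $\bar x\in D$ with $\varphi(\bar x,y)\notin-\operatorname{qi}C$ for all $y\in D$.*

*Proof.* Apply Theorem 3.2 with $X_1=X_2=D$, $f_1(x)=\varphi(x_2,x_1)$, $f_2=0$, $\alpha_1(x)=D$ and $\alpha_2(x)=\{x_1\}$. ∎

We now show that the finite dimensionality in a) cannot be omitted.

**Theorem 3.8.** *Let $(S,\mu)$ be an atomless probability space. There are a nonempty compact convex set $D\subset\ell^2$ and a uniformly bounded map $F:D\times D\to L^\infty(\mu)$ such that*

i) *$F$ is continuous for convergence in measure, and $F(t,t)=0$ for all $t$;*

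ii) *$F$ is quasiconvex in the second argument;*

iii) *for every $t\in D$ there is $y\in D$ with $F(t,y)<0$ a.e.*

*Consequently, for $Y=L^p(\mu)$, $1\le p<\infty$, there is an unconstrained two-player game on $D\times D$ whose losses are norm continuous and quasiconvex in each player's own strategy, and which has no quasi-weak Nash equilibrium.*

The building block is a finite dimensional loss for which, with high probability, any given deviation is almost harmless and a suitable one is very profitable. Let $\Delta_N$ be the simplex of probability vectors in $\mathbb R^N$.

**Lemma 3.9.** *Let $\mu$ be atomless, $0<\varepsilon<1$ and $B\ge1$. There are $N$ and a norm continuous map $H:\Delta_N\times\Delta_N\to L^\infty(\mu)$, affine in the second argument and zero on the diagonal, such that*

i) *$\mu\{H(t,z)>\varepsilon\}\le\varepsilon$ for all $t,z$;*

ii) *for every $t$ there is $y$ with $\mu\{H(t,y)>-B\}\le\varepsilon$.*

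*Proof.* Put $\kappa=\varepsilon/(4B)$, and choose $\eta\in(0,1)$ with $\eta+2\eta/\kappa^2\le\varepsilon/2$. Since $\mu$ is atomless, it carries independent random variables $U_1,U_2,\dots$, uniformly distributed on $(0,1)$. Let
$$\xi_j=\begin{cases}\eta/U_j,&\eta e^{-1/\eta}\le U_j\le\eta,\\0,&\text{otherwise.}\end{cases}$$
The $\xi_j$ are bounded and nonnegative, and
$$\mathbb E\xi_j=1,\qquad\mu\{\xi_j\ne0\}\le\eta,\qquad\mu\{\xi_j>r\}\le\eta/r\quad(r>0).$$

We claim that for every finite family $c_j\ge0$ with $\sum_jc_j\le1$,
$$\mu\Big\{\sum_jc_j(\xi_j-1)>\kappa\Big\}\le\varepsilon/2.\tag{6}$$
Let $\zeta_j=c_j\xi_j1_{\{c_j\xi_j\le1\}}$. Then $\mu\{\zeta_j\ne c_j\xi_j\}\le\eta c_j$ and $\mathbb E\zeta_j\le c_j$. Also
$$\mathbb E\zeta_j^2=\int_0^12r\,\mu\{\zeta_j>r\}\,dr\le2\eta c_j.$$
By independence and Chebyshev's inequality, the left side of (6) is at most $\eta+2\eta/\kappa^2$. This proves the claim.

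Let $\sigma^2$ be the variance of $\xi_1$, and choose $N$ with $2\sigma^2/(N\kappa^2)\le\varepsilon/2$. For $t,z\in\Delta_N$ put
$$w_j(t)=\min\{1,\max\{0,2-Nt_j\}\},\qquad L(t,z)=\sum_{j=1}^Nw_j(t)z_j(\xi_j-1),$$
$$H(t,z)=2B\,\big(L(t,z)-L(t,t)\big).$$
This map is continuous, affine in $z$ and zero on the diagonal. Since $w_j(t)t_j\le2/N$, the centered variable $L(t,t)$ has variance at most $2\sigma^2/N$. Hence
$$\mu\{|L(t,t)|>\kappa\}\le\varepsilon/2.\tag{7}$$
By (6) and (7), $H(t,z)\le4B\kappa=\varepsilon$ off a set of measure at most $\varepsilon$. This is i).

Given $t$, choose $j$ with $t_j\le1/N$, and let $y$ be the $j^{th}$ vertex. Then $w_j(t)=1$, so $L(t,y)=\xi_j-1$. This equals $-1$ off a set of measure at most $\eta$. By (7), $H(t,y)\le-2B(1-\kappa)\le-B$ off a set of measure at most $\varepsilon$. This is ii). ∎

*Proof of Theorem 3.8.* Choose $N_n$ and $H_n$ recursively by Lemma 3.9, with
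$$\varepsilon_n=2^{-n},\qquad B_n=1+\sum_{m<n}\sup_{t,z}\|H_m(t,z)\|_\infty .$$
Let $D=\prod_n\Delta_{N_n}$. The map $(t_n)\mapsto(2^{-n}t_n)$ identifies $D$ affinely and homeomorphically with a compact convex subset of $\ell^2$. For $t=(t_n)$ and $z=(z_n)$ in $D$, define
$$M_n(t,z)=\sum_{m\le n}H_m(t_m,z_m),\qquad F(t,z)=\sup_{n\ge1}\Big(\min\{M_n(t,z),0\}-\frac1n\Big).$$
Then $-B_2\le F\le0$ and $F(t,t)=0$. In each state, every term of the supremum is a nondecreasing function of an affine function of $z$. This proves ii).

To prove continuity, let $F_n$ be the maximum of the first $n$ terms. It is continuous into $L^\infty(\mu)$. Fix $(t,z)$. By Lemma 3.9 i), off a set of measure at most $2^{-n}$ we have $H_m(t_m,z_m)\le2^{-m}$ for all $m>n$. There $M_m\le M_n+2^{-n}$ for all $m>n$, and so
$$0\le F(t,z)-F_n(t,z)\le\frac1n+2^{-n}.$$
Thus $F_n\to F$ in measure, uniformly on $D\times D$. This proves i).

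Given $t$, choose each $y_n$ for $t_n$ by Lemma 3.9 ii), and let $y=(y_n)$. By the Borel–Cantelli lemma, almost every $s$ has an index $n_0(s)$ such that $H_n(t_n,y_n)(s)\le-B_n$ for all $n>n_0(s)$, with $n_0(s)\ge1$. By the choice of $B_n$, we get $M_n(t,y)(s)\le-1$ for these $n$. Therefore
$$F(t,y)(s)\le-1/n_0(s)<0,$$
which is iii).

Finally, let player 1 choose $z\in D$ with loss $F(t,z)$, and let player 2 choose $t\in D$ with loss $\|t-z\|\,1_S$. Both losses are norm continuous in $L^p(\mu)$, because $F$ is uniformly bounded. At a quasi-weak Nash equilibrium player 2 must choose $t=z$. By iii), player 1 then has a deviation with quasi-interior gain. ∎

For a large class of lattices this gives an exact criterion.

**Corollary 3.10.** *Let $Y$ be a Banach lattice with order continuous norm and $\operatorname{qi}C\ne\emptyset$. The following are equivalent.*

i) *Every game with $X_i,\alpha_i$ as in Section 2, and with norm continuous losses $f_i:X\to Y$ quasiconvex in the $i^{th}$ argument, has a quasi-weak Nash equilibrium.*

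ii) *$Y$ has an atom.*

*Proof.* Represent $Y$ as in Lemma 2.2 ii). Then $Y$ has an atom if and only if $\mu$ does. If $\mu$ is atomless, that lemma shows that the game in Theorem 3.8 has norm continuous losses in $Y$ and no quasi-weak Nash equilibrium.

If $A$ is an atom of $\mu$, then $\lambda(u)=\int_Au\,d\mu$ is a continuous lattice homomorphism which is strictly positive on $\operatorname{qi}C$. The real losses $\lambda\circ f_i$ are quasiconvex in $x_i$ and o-continuous. Theorem 3.2, applied in $\mathbb R$, gives an equilibrium for these losses. It is a quasi-weak Nash equilibrium of the original game. ∎

Our last example shows that the lattice assumption in Theorem 3.2 cannot be dropped.

**Example 3.11.** Let $E$ be the space of those $\xi\in\ell^2$ for which $p(\xi):=(\sum_nn^2\xi_n^2)^{1/2}$ is finite. On $E$ put $\tau(\xi)=\sum_n\xi_n$, so that $|\tau|\le2p$. In the Hilbert space $Y=\mathbb R^2\times\ell^2\times\ell^2$, consider the convex cone
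$$C=\{(a,b,\xi,\zeta)\mid \xi,\zeta\in E,\ \ a\ge3p(\xi)+\tau(\zeta),\ \ b\ge3p(\zeta)+\tau(\xi)\}.$$
On $C$ we have $a+b\ge p(\xi)+p(\zeta)$, from which it follows that $C$ is pointed. It is also closed, because $p$ is lower semicontinuous and $\tau$ is continuous on $p$-bounded sets.

The vectors $u=(1,0,0,0)$ and $v=(0,1,0,0)$ are quasi-interior. Indeed, let $\lambda=(0,\beta,\phi,\psi)\in C^*$. Testing on $(3p(\xi),\tau(\xi),\xi,0)\in C$ gives $\beta\tau(\xi)+\langle\phi,\xi\rangle\ge0$ for all $\xi\in E$. Hence $\phi=-\beta(1,1,\dots)$, which forces $\beta=0$ and $\phi=0$. Testing on $(\tau(\zeta),3p(\zeta),0,\zeta)$ then gives $\psi=0$. So $u\in\operatorname{qi}C$, and the argument for $v$ is symmetric.

For fixed $c\in Y$, the inequality $r_1u+r_2v\preceq c$ is either impossible or equivalent to separate upper bounds on $r_1$ and $r_2$. Hence the following losses are quasiconvex in the own strategies $z\in[0,1]$ and $t\in[0,1]$, respectively:
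$$f_1(z,t)=t\min\{z,\tfrac12\}\,u+(1-t)\min\{1-z,\tfrac12\}\,v,\qquad f_2(z,t)=|t-z|\,u.$$
They are also norm continuous. An equilibrium requires $t=z$. Player 1 then gains

- $t^2u$ by moving to $0$, if $0<t\le\frac12$;
- $(1-t)^2v$ by moving to $1$, if $\frac12\le t<1$;
- $v/2$ by moving to $1$, if $t=0$;
- $u/2$ by moving to $0$, if $t=1$.

So there is no quasi-weak Nash equilibrium.

**Remark 3.12.** Use the same formulas in $L^p(\mu)$ with $u=1_A$ and $v=1_{S\setminus A}$, where $0<\mu(A)<1$. The resulting game satisfies both a) and b) of Theorem 3.2, yet at every profile some player has a gain in $C\setminus\{0\}$. Hence the conclusion of that theorem cannot be strengthened to a Nash equilibrium in the Pareto sense of [13].

We have not determined which individual infinite dimensional strategy sets admit a counterexample as in Theorem 3.8. Nor have we extended Corollary 3.10 to lattices whose norm is not order continuous.
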